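# Robust Quantum Principal Component Analysis at Near-Optimal Query Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis can be subverted by a few planted training vectors, and one defence is to build the covariance matrix from medians. Wiebe and Kumar showed that when this matrix is $d$-sparse, a quantum computer can sample its eigenvalues at resolution $\lambda$, with probabilities correct to within $\Lambda$, using $\tilde O(d^4/\lambda^3\Lambda^3)$ queries to the data. Here we determine the query complexity of this task up to logarithmic factors. For data whose quantile functions have a fixed, sufficiently large Lipschitz constant, it is $\tilde\Theta(d^{3/2}/\lambda^2\Lambda^2)$ in the worst case and $\tilde\Theta(d^{3/2}/\lambda^2\Lambda)$ in expectation. A single algorithm attains both bounds, and it needs no eigenvalue gap. It continues to sample from the spectrum of the clean data when an adversary replaces a fraction $\tilde\Theta(\lambda\Lambda/d)$ of the training vectors, and we show that no algorithm tolerates more.

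## I. Introduction

Anomaly detectors are often trained on data that an attacker can influence. Those based on principal component analysis (PCA) are known to be vulnerable, since carefully aimed traffic can rotate the subspace that the detector regards as normal [2]. Robust statistics offers a remedy, which is to replace each mean in the covariance matrix by a median [3].

The original quantum PCA algorithm [4] does not accommodate this change, because it relies on the covariance matrix being a mixture of the training states. Wiebe and Kumar [1] overcame the difficulty by computing medians coherently and using them as the entries of a simulated Hamiltonian. Their main theorem concerns a $d$-sparse median covariance matrix with eigenvalue gap $\lambda$. It samples the eigenvalues, with probabilities correct to within $\Lambda$, using $\tilde O(d^4/\lambda^3\Lambda^3)$ queries, and it bounds how far poisoning can move the matrix.

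We know of no later paper that improves this theorem directly, but Hamiltonian simulation has advanced considerably. Its dependence on sparsity has fallen to $\sqrt d$ [5–7]. Combined with the entry routine of [1] and median-boosted phase estimation, this suggests a cost of $\tilde O(d^{5/2}/\lambda^3\Lambda^2)$. Methods for sums of terms with unequal costs [5, 7] can reduce the number of high-accuracy calls to the entry routine. However, even one such call costs about $d^2/\lambda^2\Lambda^2$ queries. The known lower bounds for simulation count queries to matrix entries, so they do not say how many queries to the data are needed.

Our aim is to settle this question. We give an algorithm that makes $\tilde O(d^{3/2}/\lambda^2\Lambda^2)$ queries in every run and $\tilde O(d^{3/2}/\lambda^2\Lambda)$ on average, and we prove that it remains correct when run on poisoned data. We then construct data sets showing that both query bounds, and the tolerated amount of poisoning, are optimal up to logarithms.

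## II. Quantum Access to Poisoned Data

We use the access model of [1], in which training vectors are supplied as quantum states.

**Definition 1.** A data set consists of unit vectors $x_1,\dots,x_n\in\mathbb R^N$. An oracle for it is a unitary $U$ with $U|j\rangle|0\rangle=|j\rangle|x_j\rangle$. A query is a possibly controlled use of $U$ or $U^\dagger$.

We write $x_{jk}$ for coordinate $k$ of $x_j$ and put $\sigma_k^2=\frac1n\sum_jx_{jk}^2$, so that $\sum_k\sigma_k^2=1$. Gates that do not depend on the input are free. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in the stated parameters, and never hide any dependence on $n$ or $N$.

**Threat Model 1.** An adversary who knows the clean data and the algorithm replaces at most $\alpha n$ of the vectors by unit vectors of its choice. The user receives an oracle for the modified data only. All promises concern the clean data, and the output is judged against the clean data.

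## III. Robust Quantum PCA

Throughout, the median of $n$ numbers is the $\lceil n/2\rceil$-th smallest.

**Definition 2.** Let $\mu_k=\operatorname{median}_j x_{jk}$. The robust PCA matrix is
$$\mathbf M_{k\ell}=\operatorname{median}_j\,(x_{jk}-\mu_k)(x_{j\ell}-\mu_\ell).$$
It is $d$-sparse if each row $k$ is supported on a set $\mathcal N(k)$ of at most $d$ indices, where $\ell\in\mathcal N(k)$ exactly when $k\in\mathcal N(\ell)$.

As in the appendix of [1], a second oracle returns the $i$-th element of $\mathcal N(k)$. Our upper bounds count calls to both oracles. Our lower bounds count only calls to $U$.

A median is stable when the quantile function is Lipschitz. For a finite list, the linearly interpolated quantile function is $L$-Lipschitz precisely under the following condition.

**Definition 3.** A list of $n$ numbers is $L$-regular if, after sorting, consecutive entries differ by at most $L/n$. A data set is $L$-regular if all coordinate lists $(x_{jk})_j$ and all product lists $((x_{jk}-\mu_k)(x_{j\ell}-\mu_\ell))_j$ are $L$-regular. We take $L\ge1$.

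The theorem in [1] states its Lipschitz hypothesis for the components of the data, and its proof also applies that hypothesis to the products. We make both uses explicit. Theorem 9 shows that the second cannot be dropped.

**Lemma 4.** Let $y_1,\dots,y_n$ be $L$-regular, with median $\mu$ and mean square $\sigma^2$. Let $F(\tau)$ be the fraction of entries that are at most $\tau$, and let $F_0=(\lceil n/2\rceil-\frac12)/n$. Then:

1. $|\mu|\le\sqrt2\,\sigma$ and $|\mu|\le\frac2n\sum_j|y_j|$.
2. For $0<\gamma\le\frac12$, we have $F(\mu+\gamma)\ge F_0+\frac{\gamma}{2L}$ and $F(\mu-\gamma)\le F_0-\frac{\gamma}{2L}$.
3. $\max_jy_j-\min_jy_j\le4(L\sigma^2)^{1/3}$.

*Proof.* At least half the entries have modulus at least $|\mu|$, which gives the first claim.

For the second, put $h=\lceil n/2\rceil$ and $u=\gamma n/L$. Regularity gives
$$nF(\mu+\gamma)\ge\min(n,h+\lfloor u\rfloor),\qquad nF(\mu-\gamma)\le\max(0,h-\lceil u\rceil).$$
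The claim follows because $\lfloor u\rfloor+\frac12$ and $\lceil u\rceil-\frac12$ are both at least $u/2$, and $\frac14\le F_0\le\frac12$.

For the third, let $r=\max_jy_j-\min_jy_j<L$. One extreme entry has modulus at least $r/2$. This entry and the next $\lfloor rn/4L\rfloor$ in sorted order have modulus at least $r/4$. Hence $\sigma^2\ge r^3/64L$. ∎

The first claim and the Cauchy–Schwarz inequality give
$$|\mathbf M_{k\ell}|\le2(1+\sqrt2)^2\sigma_k\sigma_\ell\le12\sigma_k\sigma_\ell,\qquad\|\mathbf M\|\le\|\mathbf M\|_F\le12.\tag{1}$$

We can now state the task. Let $\Pi_E$ project onto the eigenspace of $\mathbf M$ with eigenvalue $E$.

**Definition 5.** Given a test state $|\psi\rangle$, draw an eigenvalue $E$ with probability $\|\Pi_E|\psi\rangle\|^2$. A random number $\hat E$ is a $(\lambda,\Lambda)$-sample if it can be coupled to $E$ so that $\Pr[|\hat E-E|>\lambda/4]\le\Lambda$.

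This definition needs no gap. If the distinct eigenvalues in the support of $|\psi\rangle$ are at least $\lambda$ apart, it implies that each of them satisfies
$$\Big|\Pr\big[|\hat E-E|\le\lambda/4\big]-\|\Pi_E|\psi\rangle\|^2\Big|\le\Lambda,\tag{2}$$
which is the guarantee sought in [1].

**Theorem 6.** There is an absolute constant $c>0$ for which the following holds. Let $\lambda,\Lambda\in(0,1]$, let the clean data be $L$-regular with $\mathbf M$ $d$-sparse, and put
$$D=L\left(d^{3/2}+\min\{d^2,\,L^{2/3}d^{4/3}\}\right).$$
There is an algorithm, taking $d,L,\lambda,\Lambda$ and one copy of $|\psi\rangle$, with these properties.

1. It makes $\tilde O(D/\lambda^2\Lambda^2)$ queries in every run, and $\tilde O(D/\lambda^2\Lambda)$ queries in expectation.
2. It outputs a $(\lambda,\Lambda)$-sample for the clean matrix $\mathbf M$ under Threat Model 1 whenever $0\le\alpha\le c\lambda\Lambda/(Ld\log(2/\Lambda))$.

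In particular, $D=O(Ld^{3/2})$ when $L=O(d^{1/4})$. This includes the case of constant $L$ treated in [1].

The proof is given in the appendix and has three parts. First, we estimate each entry to an accuracy adapted to the sizes of its two coordinates. Vectors with a large coordinate need more precise measurements, but they are rare, and we exploit this in the manner of variable-time amplitude estimation [10–12]. Together with Lemma 4(3), this gives the factor $d^{3/2}$. Second, we write $\mathbf M$ as a telescoping sum over accuracies, as in multilevel Monte Carlo [13], and simulate it with Low's interaction-picture recursion [5]. Third, we include the finest corrections only at random, following ideas from unbiased estimation [14] and randomized simulation [15, 16].

The theorem has some limitations.

1. Like the result of [1], it bounds queries. It does not account for building the oracles or preparing $|\psi\rangle$.
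2. The sparsity pattern of the clean matrix must be available.
3. We prove optimality for $1000\le L=O(d^{1/4})$. For larger $L$, a gap remains between our upper and lower query bounds.

## IV. Limits on Robust Quantum PCA

The idea behind our lower bound is to hide about $d$ slightly biased coins in the data, one per coordinate. The sign of each bias determines part of a column of $\mathbf M$, and the fraction of positive signs tilts the leading principal component. An algorithm might hope to learn this fraction more cheaply than any single sign. We prevent this by matching the low moments of the biases.

Fix $d\ge2$ and $L\ge1000$, and let $\lambda,\Lambda$ be below a sufficiently small absolute constant. Put
$$m=\lfloor d/2\rfloor,\quad a=\frac1{2\sqrt m},\quad b=\sqrt{\frac{2\lambda}m},\quad\kappa=30\Lambda,\quad g=\kappa b^2,\quad\delta=\frac ga.$$
Then $2b\le a$, $2\delta\le a$ and $\kappa\le1/8$. Let $\mathcal A$ and $\mathcal B$ be disjoint sets of $m$ coordinates, with uniform superpositions $|A\rangle$ and $|B\rangle$.

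**Lemma 7.** For every sufficiently large multiple $n$ of $16$, there are $L$-regular data sets indexed by bit matrices $z\in\{0,1\}^{(n/8)\times\mathcal B}$, with self-adjoint oracles $\sum_j|j\rangle\langle j|\otimes U_j$, such that the following hold.

1. Each row of $z$ determines its own pair of vectors and blocks $U_j$, and the remaining ones are fixed. Flipping one bit changes a block by at most $4\delta$ in norm.
2. For some $\chi_\ell\in[0,1]$ and $|s\rangle=m^{-1/2}\sum_{\ell\in\mathcal B}(1+\chi_\ell)|\ell\rangle$,
$$\mathbf M=2\lambda\Big(4|A\rangle\langle A|+|B\rangle\langle B|+\kappa\big(|A\rangle\langle s|+|s\rangle\langle A|\big)\Big).\tag{3}$$
3. Let $Z_\ell=\sum_iz_{i\ell}$. Then $\chi_\ell=0$ if $Z_\ell<n/16$, and $\chi_\ell=1$ if $Z_\ell>n/16+gn/L+1$.

*Proof.* Every vector has the form $(v,\sqrt{1-\|v\|^2})$ with $v\in[-a,a]^{\mathcal A\cup\mathcal B}$, so $\|v\|^2\le\frac12$. The vectors come in pairs given by $v$ and $-v$. Write $v(u_1,u_2)$ for the vector equal to $u_1$ on $\mathcal A$ and $u_2$ on $\mathcal B$, and let
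$$y(u_1,u_2)=\sqrt{1-m(u_1^2+u_2^2)}-\sqrt{1-10\lambda}.$$
There are three kinds of pairs.

- *Signal.* Row $i$ of $z$ gives the vector $v$ equal to $a$ on $\mathcal A$ and to $\delta(1+z_{i\ell})$ at $\ell\in\mathcal B$. These pairs supply $n/4$ vectors.
- *Filler.* Consider the nine functions $u_1,u_2,y,u_1^2,u_2^2,y^2,u_1y,u_2y,u_1u_2$ on $[-a,a]^2$. The range of each is a subinterval of $[-1,1]$. For each function and each multiple of $L/n$ in its range, choose a point attaining that value and include $\pm v(u_1,u_2)$. Each of the first eight functions is even in one variable, so for these we choose points with $u_1u_2\le0$. There are at most $18(2n/L+1)\le n/20$ filler vectors.
- *Ballast.* The remaining vectors, at least $0.7n$ of them, come from $\pm v(2b,b)$ or $\pm v(2b,-b)$. Choose the proportions so that exactly $3n/8$ non-signal vectors have $u_1u_2\le g$.

Every coordinate list in $\mathcal A\cup\mathcal B$ is symmetric and contains zero, so its median is zero. The ballast is a strict majority. The last coordinate therefore has median $\sqrt{1-10\lambda}$, and its row of $\mathbf M$ vanishes. For the same reason, the entries of $\mathbf M$ equal $4b^2$ on $\mathcal A\times\mathcal A$ and $b^2$ on $\mathcal B\times\mathcal B$.

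Now take $k\in\mathcal A$ and $\ell\in\mathcal B$. The signal products are $g(1+z_{i\ell})$. At most $3n/8$ products are below $g$ and at least $5n/8$ are at most $2g$. Hence $\mathbf M_{k\ell}=g(1+\chi_\ell)$ with $\chi_\ell\in[0,1]$, which proves (3). Exactly $n/2+2(n/16-Z_\ell)$ products are at most $g$, and at most $2(gn/L+1)$ lie strictly between $g$ and $2g$. This proves the third claim.

For regularity, associate each centred coordinate list and each product list with the function that gives its non-signal values. The signal values also lie in the range of that function. This is immediate for lists that do not involve the last coordinate. For the others, let $u'\le a$ be the root mean square of the $\mathcal B$-coordinates of a signal vector. Its centred last coordinate is $y(\pm a,u')=y(u',\pm a)$. The product of this number with any coordinate of $v$ lies between $\pm a\,y(a,u')$, and both endpoints belong to the ranges of $u_1y$ and $u_2y$. Each list thus lies in an interval and contains every multiple of $L/n$ in that interval, so it is $L$-regular.

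Finally, let $|0\rangle$ be an extra coordinate on which all the data vanish. Put $h_j=|0\rangle-|x_j\rangle$ and $U_j=I-h_jh_j^T$. This is a reflection taking $|0\rangle$ to $|x_j\rangle$. The function $\sqrt{1-\|v\|^2}$ is $1$-Lipschitz on $\|v\|^2\le\frac12$, so a bit flip moves $x_j$ by at most $\sqrt2\delta$. Since $\|h_j\|=\sqrt2$, it moves $U_j$ by at most $4\delta$. ∎

The next lemma uses the polynomial method [17] with a truncation familiar from fractional queries [18]. Moment matching with Chebyshev polynomials is a standard statistical technique [19], and related quantum lower bounds based on moment matching appear in [20, 21].

**Lemma 8.** For every integer $q\ge1$ there are finitely supported distributions $\pi_0,\pi_1$ on $\{-1\}\cup[1,801q^2]$, with $\pi_0(-1)\ge0.99$ and $\pi_1(-1)=0$, that have the following property.

Let $U(z)$ be a unitary that depends affinely on a bit string $z$, with $\|U(z)-U(0)\|\le\Delta$ for all $z$. Draw $\theta$ from $\pi_0$ or $\pi_1$, and then draw the bits independently with mean $\frac12+\beta\theta$. If some integer $K$ satisfies
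$$\max(q,4eT\Delta)\le K\le\frac1{3204q^2\beta},$$
then the acceptance probabilities of any $T$-query algorithm in the two cases differ by at most $13\cdot2^{-q}$.

*Proof.* Let $W=800q^2$. Let $\theta_0,\dots,\theta_q$ be the extreme points of the Chebyshev polynomial $T_q$, rescaled to $[1,1+W]$. Lagrange interpolation gives coefficients $c_i$ with $p(-1)=\sum_ic_ip(\theta_i)$ for every polynomial $p$ of degree at most $q$. These coefficients alternate in sign, so
$$\sum_i|c_i|=T_q(1+4/W)\le\cosh\big(q\sqrt{8/W}\big)<1.01.$$
Consider the signed measure with mass $1$ at $-1$ and mass $-c_i$ at $\theta_i$. Let $\pi_0$ and $\pi_1$ be its normalized positive and negative parts. They have the stated masses at $-1$, and their first $q$ moments agree.

The acceptance probability on input $z$ is a matrix element of a product of contractions, $2T$ of which are queries. Expand each query about $U(0)$. The terms with at most $K$ factors of $U(z)-U(0)$, or its adjoint, form a real polynomial of degree at most $K$ in $z$. The other terms have total modulus at most
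$$\sum_{r>K}\binom{2T}r\Delta^r\le\sum_{r>K}(2eT\Delta/r)^r\le2^{-K}.$$
Average over independent bits of mean $\frac12+u$. The acceptance probability is then within $2^{-K}$ of a polynomial $p(u)$ of degree at most $K$, and $|p|\le2$ on $[-\frac12,\frac12]$.

Bernstein's growth inequality says that a polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ has modulus at most $(|x|+\sqrt{1+|x|^2})^K\le e^{K|x|}$ at complex $x$. Hence $|p|\le2e$ on the circle $|u|=1/(2K)$. By Cauchy's estimate, the coefficient of $u^r$ has modulus at most $2e(2K)^r$.

Since $|\beta\theta|\le1/(4K)$, the terms of degree above $q$ contribute at most $2e\,2^{-q}$ to $p(\beta\theta)$. The remaining terms have equal means under $\pi_0$ and $\pi_1$. The difference is therefore at most $2(2^{-K}+2e\,2^{-q})\le13\cdot2^{-q}$. ∎

**Theorem 9.** Let $d\ge2$ and $L\ge1000$, and let $\lambda,\Lambda$ be below a sufficiently small absolute constant. Suppose an algorithm satisfies (2) on all $L$-regular data sets with $d$-sparse $\mathbf M$ and gap at least $\lambda$ in the support of the test state. The algorithm may be given a full description of that state. Then:

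1. Its worst-case number of queries is $\Omega\big(Ld^{3/2}/(\lambda^2\Lambda^2\log^2(d/\Lambda))\big)$, even without poisoning.
2. On some unpoisoned input, its expected number of queries is $\Omega\big(Ld^{3/2}/(\lambda^2\Lambda\log^2(d/\Lambda))\big)$.
3. It cannot tolerate $\alpha\ge540\lambda\Lambda/(Ld)$, however many queries it makes.

Moreover, if only the coordinate lists are promised to be $L$-regular, then no query bound independent of $n$ is possible.

*Proof.* Use the data sets of Lemma 7 with $|\psi\rangle=(|A\rangle+|B\rangle)/\sqrt2$. The nonzero entries of $\mathbf M$ are exactly those indexed by $(\mathcal A\cup\mathcal B)^2$. Thus $\mathbf M$ is $d$-sparse, and the sparsity oracle does not depend on $z$.

The span of $|A\rangle,|B\rangle,|s\rangle$ is invariant and contains $|\psi\rangle$. On this span, the eigenvalues of $\mathbf M/2\lambda$ are within $2\kappa$ of $4$, of $1$ and, if the span has dimension three, of $0$. The gap is therefore at least $2\lambda(1-4\kappa)\ge\lambda$, so every $z$ gives a valid input.

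Let $e_1=4+O(\kappa)$ be the largest eigenvalue of $\mathbf M/2\lambda$. Its eigenvector is proportional to $|A\rangle+\kappa(e_1-|B\rangle\langle B|)^{-1}|s\rangle$. Writing $\bar\chi$ for the mean of the $\chi_\ell$, we have $\langle B|s\rangle=1+\bar\chi$. The squared overlap of the normalized eigenvector with $|\psi\rangle$ is therefore
$$P_{\rm top}=\tfrac12+10\Lambda(1+\bar\chi)+O(\Lambda^2).\tag{4}$$
Say that the algorithm accepts if $\hat E\ge5\lambda$. Applying (2) to the at most three eigenvalues shows that it accepts with probability between $P_{\rm top}-\Lambda$ and $P_{\rm top}+2\Lambda$.

Now set
$$q=\Big\lceil\log_2\frac{13m}\Lambda\Big\rceil,\quad\beta=\frac{16g}L,\quad K=\Big\lfloor\frac1{3204q^2\beta}\Big\rfloor,\quad T_*=\Big\lfloor\frac K{16e\delta}\Big\rfloor.$$
Here $\beta=960\lambda\Lambda/(mL)$ and $\delta=120\lambda\Lambda/\sqrt m$. Since $q^3\Lambda/m$ is bounded and $\lambda$ is small, we have $K\ge q$ and $T_*=\Omega(Ld^{3/2}/(\lambda^2\Lambda^2q^2))$.

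Define two ensembles. In ensemble $i\in\{0,1\}$, each column $\ell$ of $z$ independently draws $\theta_\ell$ from $\pi_i$, and then draws its bits with mean $\frac12+\beta\theta_\ell$. As $n\to\infty$, the ratio $Z_\ell/n$ converges in probability to $\frac1{16}+2\theta_\ell g/L$. By Lemma 7, $\mathbb E\bar\chi$ tends to $1$ in ensemble $1$ and to at most $0.01$ in ensemble $0$. By (4), for large $n$ the acceptance probabilities differ by at least
$$9.9\Lambda-3\Lambda-O(\Lambda^2)-o(1)\ge6\Lambda.$$

On the other hand, pass from one ensemble to the other a column at a time. When the other columns are fixed, each oracle block depends on at most one bit. The oracle is then affine in the remaining column, and Lemma 8 applies with $\Delta=4\delta$. An algorithm making at most $T_*$ queries can therefore separate the ensembles by at most $13m2^{-q}\le\Lambda$. This proves the first claim.

Suppose the expected number of queries is at most $\Lambda T_*$ on every valid input. By Markov's inequality, aborting before query $T_*+1$ changes each acceptance probability by at most $\Lambda$. A difference of $4\Lambda$ remains, which is impossible. This proves the second claim.

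For the third, let each column of $z$ consist of an initial run of ones followed by zeros. Runs of length $n/16-1$ give $\bar\chi=0$, and runs of length $n/16+\lfloor gn/L\rfloor+2$ give $\bar\chi=1$. For large $n$, these data sets differ in at most a fraction $3g/L\le540\lambda\Lambda/(Ld)$ of their vectors. The adversary can thus present the same oracle in both cases, although (4) requires different acceptance probabilities.

Finally, omit the filler for the function $u_1u_2$. The coordinate lists remain $L$-regular, but now $\chi_\ell=1$ as soon as $Z_\ell>n/16$. The argument then applies with arbitrarily small $\beta>0$, and so with arbitrarily large $T_*$. ∎

The two data sets used for the third claim have robust PCA matrices at distance $mg=\Theta(\alpha Ld)$, where $\alpha=3g/L$. The $O(\alpha Ld)$ scaling of the stability bound in [1] therefore cannot be improved either.

## V. Conclusion

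We have found, up to logarithms, the number of data queries needed for median-based quantum PCA and the amount of poisoning that it can withstand. Worst-case and expected costs differ by a factor $1/\Lambda$, because the finest corrections to the matrix are needed in only a small share of the runs.

Two questions remain. One is whether the second term of $D$ is necessary when $L\gg d^{1/4}$. It arises because an error in a coordinate median is magnified on rare vectors with large entries. The other is how much the complexity grows when the sparsity pattern must be discovered from the data.

## Appendix: Proof of Theorem 6 and Multilevel Simulation

We rely on two known results.

*Amplitude estimation* [22, Theorem 12]. If a circuit accepts with probability $p$, then $O(Q)$ uses of it and its inverse estimate $p$ to within $2\pi\sqrt p/Q+\pi^2/Q^2$, with probability at least $8/\pi^2$. Taking the median of $O(\log(1/\zeta))$ runs reduces the failure probability to $\zeta$. A Hadamard test between $U|j\rangle|0\rangle$ and $|j\rangle|k\rangle$ accepts with probability $(1+x_{jk})/2$. Hence $x_{jk}$ can be estimated to within $\xi$ using $O(\xi^{-1}\log(1/\zeta))$ queries.

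*Interaction-picture simulation* [23, Theorem 3, Lemma 6 and Eq. (25)]. A circuit encodes $Y$ with normalization $a$ if its block with all ancillas in $|0\rangle$ equals $Y/a$. Let $H$ and $Y$ be Hermitian, with $Y$ so encoded, and let $a'\ge\max(a,\|H\|)$. For $|s|\le1/(2a)$ and $0<\delta<1/2$, the controlled evolution $e^{-is(H+Y)}$ can be implemented with error $\delta$ from
$$K=O\big(\log^2(a'/a\delta)\big)\tag{5}$$
uses of the encoding or its inverse, and at most $K$ controlled evolutions $e^{-iuH}$ with $|u|\le1/(2a)$. The error is measured in operator norm on inputs with fresh ancillas, so errors add under composition.

We describe our estimators with intermediate measurements. These can be deferred without extra queries whenever a unitary circuit is needed. Throughout, the clean data satisfy the hypotheses of Theorem 6.

The first step is to learn which coordinates are typically large.

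**Lemma 10.** If $\alpha\le1/(2d)$, then $O(d\log(2d/\zeta))$ queries produce classical weights $w_k\in[d^{-1/2},1]$ such that $\sum_{\ell\in\mathcal N(k)}w_\ell^2\le5$ for every $k$. With probability at least $1-\zeta$, they also satisfy $w_k\ge\sigma_k$ for every $k$.

*Proof.* Repeatedly choose $j$ uniformly, prepare the supplied vector and measure it. Let $\hat p_k$ be the observed frequency of outcome $k$, and put $w_k^2=\min(1,1/d+4\hat p_k)$. The bound on the sums is immediate.

Only the at most $d$ indices with $\sigma_k^2>1/d$ need further attention. Each occurs with probability at least $\sigma_k^2-\alpha\ge\sigma_k^2/2\ge1/(2d)$. A Chernoff bound and a union bound give $\hat p_k\ge\sigma_k^2/4$ for all of them, with probability at least $1-\zeta$. ∎

We compute medians by threshold tests, as in [1, 8, 9]. For a list with distribution function $F$, a *$\gamma$-test* takes a threshold $\tau$ and returns $\hat F$ with
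$$F(\tau-\gamma)-\frac\gamma{4L}\le\hat F\le F(\tau+\gamma)+\frac\gamma{4L}.$$

**Lemma 11.** For $0<\gamma\le\frac12$, the median $\mu$ of an $L$-regular list in $[-4,4]$ can be found to within $3\gamma$ using $O(\log(1/\gamma))$ $\gamma$-tests.

*Proof.* By Lemma 4(2), $\hat F\ge F_0$ implies $\mu<\tau+2\gamma$, and $\hat F<F_0$ implies $\mu>\tau-2\gamma$. Bisection starting from $[-4,4]$ therefore maintains an interval within distance $2\gamma$ of $\mu$. Stop when its length is at most $\gamma$. ∎

The next lemma is the source of the exponent $3/2$.

**Lemma 12.** Let the weights of Lemma 10 satisfy $w_k\ge\sigma_k$ for all $k$. Let $0<\epsilon\le1$ and $\alpha\le\epsilon/(3000Ld)$. Then any entry $\mathbf M_{k\ell}$ can be estimated to within $\epsilon w_kw_\ell$, with failure probability at most $\zeta$, using $\tilde O(D/\epsilon^2)$ queries. The dependence on $1/\zeta$ is polylogarithmic.

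*Proof.* Put
$$G=\min(d,L^{1/3}d^{2/3}),\quad\eta=\frac\epsilon{60G},\quad\gamma=\frac{\epsilon w_kw_\ell}3,\quad\rho=\frac\epsilon{12Ld}.$$
Then $\sqrt d\le G\le d$, $\rho\le\gamma/(4L)$ and $D=L(d^{3/2}+G^2)$.

We first estimate the centres. Choose $j$ uniformly, estimate $x_{jk}$ to within $\eta/3$ with failure probability $\eta/(48L)$, and accept if the estimate is at most $\tau$. Estimate the acceptance probability to within $\eta/(24L)$. Since $\alpha\le\eta/(48L)$, this is an $(\eta/3)$-test for the clean coordinate list. Lemma 11 then gives $\hat\mu_k$, and likewise $\hat\mu_\ell$, to within $\eta$. The cost is $\tilde O(L/\eta^2)=\tilde O(LG^2/\epsilon^2)$.

This accuracy suffices for every clean vector. By Lemma 4(3) and $w_k,w_\ell\ge d^{-1/2}$,
$$|x_{jk}-\mu_k|\le\min\big(2,\,4L^{1/3}w_k^{2/3}\big)\le4Gw_kw_\ell,$$
and the same bound holds for coordinate $\ell$. Using the estimated centres thus changes each clean product by at most
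$$8G\eta\,w_kw_\ell+\eta^2\le\gamma/2.\tag{6}$$
Lemma 4(1) also gives $|\hat\mu_k|\le2w_k$ and $|\hat\mu_\ell|\le2w_\ell$.

We next build a $\gamma$-test for the clean product list. Define the size of the clean vector $x_j$ by
$$s_j=\max\big(|x_{jk}|/w_k,\ |x_{j\ell}|/w_\ell\big).$$
Then $s_j\le\sqrt d$ and $\frac1n\sum_js_j^2\le2$. Consider the following experiment.

1. Choose $j$ uniformly and estimate both coordinates to within $d^{-1/2}$. Use them to form an estimate $\hat s\in[0,\sqrt d]$ of the size, accurate to within $1$.
2. Let the label $S$ be the least power of two with $S\ge\hat s+1$.
3. Estimate both coordinates again, now to within $\xi=\epsilon/(60S\sqrt d)$. Subtract the estimated centres and multiply.
4. Accept if the result is at most $\tau$.

We always have $1\le S\le4\sqrt d$, so the number $J$ of labels is $O(\log2d)$. Call a run good if $j$ is not poisoned and all four coordinate estimates succeed. Choose their failure probabilities so that a run is good with probability at least $1-\rho/2$.

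In a good run, $s_j\le S\le2(s_j+2)$. Hence $|x_{jk}-\hat\mu_k|\le3Sw_k$, and similarly for $\ell$. Step 3 therefore introduces an error of at most $3S\xi(w_k+w_\ell)+\xi^2\le\gamma/2$. With (6), the computed product is within $\gamma$ of the clean one.

Let $p_S$ be the probability of obtaining label $S$ and accepting, and let $F$ be the distribution function of the clean products. We have shown that
$$F(\tau-\gamma)-\frac\rho2\le\sum_Sp_S\le F(\tau+\gamma)+\frac\rho2.$$
Estimating each $p_S$ to within $\rho/(2J)$ thus gives a $\gamma$-test.

The mean of $4(s_j+2)^2$ is at most $4(\sqrt2+2)^2<47$. Markov's inequality gives $p_S\le47/S^2+\rho/2\le48/S^2$. Since $S^2\rho\le4/3$, amplitude estimation reaches the required accuracy with $Q=O(J/(S\rho))$.

The circuit for a fixed $S$ rejects all other labels, so it performs step 3 only at the accuracy belonging to $S$. It uses $\tilde O(S\sqrt d/\epsilon)$ queries. The factors of $S$ cancel, and the whole test costs
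$$\sum_S\tilde O\left(\frac J{S\rho}\cdot\frac{S\sqrt d}\epsilon\right)=\tilde O\left(\frac{Ld^{3/2}}{\epsilon^2}\right).$$
Lemma 11 now yields $\mathbf M_{k\ell}$ to within $3\gamma$. There are only polylogarithmically many outer amplitude estimations, and we boost them so that all succeed with probability at least $1-\zeta$. ∎

We now turn random estimates into a fixed Hermitian matrix. Wiebe and Kumar observed that a probabilistic entry oracle leads to an averaged Hamiltonian [1]. We combine this observation with weighted walk states of the kind used by Childs [24].

**Lemma 13.** Suppose a procedure takes an unordered pair $\{k,\ell\}$ and outputs a random number $Z_{k\ell}\in[-b,b]$ using at most $Q$ queries. Let $H_{k\ell}=w_kw_\ell\,\mathbb EZ_{k\ell}$ for $\ell\in\mathcal N(k)$, and let $H_{k\ell}=0$ otherwise. Then $H$ can be encoded exactly with normalization $5b$ using $O(Q+d)$ queries. In particular, $\|H\|\le5b$.

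*Proof.* Run the procedure coherently, rotate an ancilla so that its $|0\rangle$ amplitude is $Z_{k\ell}/b$, and undo the procedure. This encodes the diagonal operator $\mathcal Z$ with entries $\mathbb EZ_{k\ell}/b$.

By loading and then unloading the list $\mathcal N(k)$, we can use $O(d)$ queries to implement
$$V|k\rangle=|k\rangle\Big(\sum_{\ell\in\mathcal N(k)}\frac{w_\ell}{\sqrt5}|\ell\rangle+c_k|\bot\rangle\Big).$$
Here $|\bot\rangle$ is an extra basis state, and a normalizing coefficient $c_k$ exists by Lemma 10. The action of $\mathcal Z$ on $|k\rangle|\bot\rangle$ is immaterial, because the first register in the range of $V$ never holds $\bot$. Direct calculation gives $V^\dagger\,\mathrm{SWAP}\,\mathcal ZV=H/(5b)$. ∎

With these tools we can simulate any experiment that evolves under $\mathbf M$.

**Theorem 14.** Consider a circuit consisting of fixed gates, $\nu$ controlled evolutions $e^{-is_i\mathbf M}$ with $\sum_i|s_i|\le t$, and a final measurement. Let $t\ge1$ and $\alpha\le\Lambda/(480000\,Ldt)$. For any input state, its output distribution can be reproduced to within total variation distance $\Lambda/2$. The simulation uses $\tilde O(\nu Dt^2/\Lambda^2)$ queries in every run and $\tilde O(\nu Dt^2/\Lambda)$ in expectation.

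*Proof.* Compute the weights with failure probability $\Lambda/8$. We assume success when bounding the error, and the query bounds hold in either case.

Put $\epsilon=\Lambda/(160t)$. Let $B\ge2$ be an integer, polylogarithmic in $\nu/\epsilon$, to be fixed at the end. Let $R$ be the least integer with $B^R\epsilon\ge12$, and put $\epsilon_r=B^{R-r}\epsilon$ for $0\le r\le R$.

*The levels.* Fix a pair $\{k,\ell\}$ and let $A=\mathbf M_{k\ell}/(w_kw_\ell)$. Put $\hat A_0=0$, which is within $\epsilon_0$ of $A$ by (1). For $r\ge1$, let $\hat A_r$ be an independent estimate of $A$ from Lemma 12, with accuracy $\min(1,\epsilon_r)$ and failure probability $\epsilon/(5R\epsilon_0)$. Let $Z_r$ be $\hat A_r-\hat A_{r-1}$, clipped to $[-2\epsilon_{r-1},2\epsilon_{r-1}]$.

Lemma 13 turns $Z_r$ into a Hermitian matrix $H_r$, encoded with normalization $a_r=10\epsilon_{r-1}=10B\epsilon_r$. Each use of this encoding costs at most $C/a_r^2$ queries, where $C=\tilde O(D)$.

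If all $R$ estimates succeed, no clipping occurs and $\sum_rZ_r=\hat A_R$. In every case, $|\sum_rZ_r-A|\le5\epsilon_0$. Hence $|\sum_r\mathbb EZ_r-A|\le2\epsilon$. Writing $H=\sum_rH_r$, the norm bound in Lemma 13 gives
$$\|H-\mathbf M\|\le10\epsilon.\tag{7}$$

*Random selection of levels.* Put $p_r=\min(1,16R^2t^2a_r^2/\Lambda)$. These numbers are nonincreasing and $p_1=1$. Let $r_0$ be the last index with $p_r=1$. Independently for each $r$, set $\omega_r=1/p_r$ with probability $p_r$, and $\omega_r=0$ otherwise. We make this choice once, and run the whole circuit with $\hat H=\sum_r\omega_rH_r$ in place of $\mathbf M$.

Fix an output event, and let $P(H')$ be its probability when the circuit uses the Hamiltonian $H'$. This is a matrix element of a product of fixed contractions and evolutions of total duration at most $2t$. For Hermitian $X$, Duhamel's formula bounds the $i$-th derivative of $e^{-is(H'+uX)}$ with respect to real $u$ by $(|s|\|X\|)^i$ in norm. The product rule then gives
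$$\left|\frac{d^i}{du^i}P(H'+uX)\right|\le(2t\|X\|)^i,\qquad i=1,2.$$
With (7), this yields $|P(H)-P(\mathbf M)|\le20t\epsilon=\Lambda/8$.

Now take $X=\hat H-H$. It has mean zero, so the first-order term in the Taylor expansion vanishes on average. By Cauchy–Schwarz,
$$\mathbb E\|X\|^2\le R\sum_{r>r_0}\frac{a_r^2}{p_r}\le\frac\Lambda{16t^2}.$$
Therefore $|\mathbb EP(\hat H)-P(H)|\le2t^2\,\mathbb E\|X\|^2\le\Lambda/8$.

*The coarse levels.* Let $K$ bound (5) in all the applications below, and suppose for now that $B\ge2K$. Let $T_r$ be the cost of evolving under $H_1+\dots+H_r$ for time at most $1/(2a_r)$. Apply interaction-picture simulation with $Y=H_r$. Each evolution under the earlier levels splits into $B$ pieces of duration at most $1/(2a_{r-1})$. Thus $T_0=0$ and
$$T_r\le K\left(\frac C{a_r^2}+BT_{r-1}\right).$$
Since $a_{r-1}=Ba_r$ and $B\ge2K$, induction gives $T_r\le2KC/a_r^2$. In particular, the logarithmic overheads do not compound across levels.

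Because $1/a_{r_0}\le4Rt/\sqrt\Lambda$, evolving under $H_1+\dots+H_{r_0}$ for any time up to $t$ costs at most
$$(1+2ta_{r_0})\,T_{r_0}=\tilde O(Dt^2/\Lambda).\tag{8}$$

*The fine levels.* Let $Y=\sum_{r>r_0}\omega_rH_r$. Since $a_r\ge a_R=B\Lambda/(16t)$,
$$\sum_{r>r_0}\frac{a_r}{p_r}\le\frac\Lambda{16Rt^2a_R}=\frac1{RBt}\le\frac1{2t}.$$
A linear combination of the selected encodings, padded with a zero block, therefore encodes $Y$ with normalization $1/(2t)$. It uses each selected encoding once. Its cost is always at most $\sum_rC/a_r^2=\tilde O(Dt^2/\Lambda^2)$, and its expected cost is at most
$$\sum_{r>r_0}p_r\frac C{a_r^2}\le\frac{16R^3Ct^2}\Lambda=\tilde O(Dt^2/\Lambda).$$
One more application of interaction-picture simulation implements $e^{-is\hat H}$ for $|s|\le t$. It needs $K$ uses of this encoding and $K$ evolutions of cost (8). Multiplying by $\nu$ gives both query bounds.

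*The choice of $B$.* We have $a_1\le120B$ and $t\le1/\epsilon$. When $B\ge2K$, we also have $(KB)^R\le B^{2R}\le(12B/\epsilon)^2$. The total number of applications of interaction-picture simulation in the unrolled circuit is then bounded by a fixed polynomial in $\nu B/\epsilon$. Taking their individual errors $\delta$ to be a sufficiently small inverse polynomial in this quantity changes any output probability by at most $\Lambda/8$.

All normalizations are at least $\epsilon$, and we may take $a'=2a_1$ in (5). Hence $K=O(\log^2(\nu B/\epsilon))$. The choice $B=\lceil C_0\log^2(\nu/\epsilon)\rceil$ satisfies $B\ge2K$ for a sufficiently large absolute constant $C_0$.

The weights, the approximation (7), the random selection and the implementation each contribute at most $\Lambda/8$ to the error in the probability of any event. The total variation distance is therefore at most $\Lambda/2$. ∎

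It remains to apply this simulation to phase estimation.

*Proof of Theorem 6.* By (1), the eigenphases of $e^{-i\mathbf M/8}$ lie in $[-3/2,3/2]$, so they determine the eigenvalues of $\mathbf M$. Run standard phase estimation $O(\log(2/\Lambda))$ times on the same system register and output the median estimate. On an eigenvector, this gives the eigenvalue to within $\lambda/4$ except with probability $\Lambda/2$. The circuit uses $\nu=O(\log(2/\lambda)\log(2/\Lambda))$ controlled evolutions of total duration $t=O(\lambda^{-1}\log(2/\Lambda))$.

The circuit preserves each eigenspace. On input $|\psi\rangle$, its output law is therefore the mixture of its output laws on the eigenspaces, with weights $\|\Pi_E|\psi\rangle\|^2$. It thus produces a $(\lambda,\Lambda/2)$-sample.

For sufficiently small $c$, the assumed bound on $\alpha$ implies the hypothesis of Theorem 14. That theorem reproduces the output law to within $\Lambda/2$ in total variation, which gives a $(\lambda,\Lambda)$-sample. Substituting $\nu$ and $t$ gives $\tilde O(D/\lambda^2\Lambda^2)$ queries in every run and $\tilde O(D/\lambda^2\Lambda)$ in expectation. ∎
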